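# Minimizing Average Distance to Within a Constant Factor with $(1+\varepsilon)k$ Shortcut Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of adding $k$ shortcuts of a common length $\delta\ge 0$, between arbitrary vertices of an undirected graph, to minimize a weighted average of the pairwise distances. Meyerson and Tagiku obtained a constant approximation by using $2k$ shortcuts, and asked whether the extra shortcuts are needed. We show that any fixed fraction of extra shortcuts suffices. For every $0<\varepsilon\le1$, a randomized polynomial-time algorithm adds at most $(1+\varepsilon)k$ shortcuts and comes within $O(\log^7(2/\varepsilon))$ of the best cost with $k$. Conversely, for every sufficiently small fixed $\varepsilon>0$, a ratio of $c\log^{1/4}(1/\varepsilon)$ is NP-hard to achieve with $(1+\varepsilon)k$ shortcuts, where $c>0$ is absolute. This determines the tradeoff between budget and cost up to the exponent of the logarithm.

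## 1 Introduction

A few fast long-range links can greatly reduce the latency of a network. On a chip such links take up scarce area, so their number is fixed before they are placed. Meyerson and Tagiku [18] modeled the placement question as Average Shortest Path Distance Minimization (ASPDM). They gave constant approximations for a single source, for uniform traffic, and for routes that use at most one shortcut.

For general traffic their constant approximation needs up to $2k-1$ shortcuts. It selects $2k$ medians and joins them by a star. The doubling is inherent in this method, since a star needs $2k-1$ edges to serve $k$ disjoint, far-apart pairs. Whether the budget can be respected was their main open problem.

Call an algorithm an $(\alpha,\beta)$-approximation if it adds at most $\beta k$ shortcuts and pays at most $\alpha$ times the optimum for $k$ shortcuts. We prove the following for general ASPDM:

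1. There is a randomized $(O(\log^7(2/\varepsilon)),1+\varepsilon)$-approximation for every $0<\varepsilon\le 1$. Its running time is a polynomial that does not depend on $\varepsilon$.
2. More generally, $k+j$ shortcuts give the ratio $O(\log^7(2+\frac{k}{j+1}))$ for every integer $j\ge0$.
3. For every sufficiently small fixed $\varepsilon>0$, a $(c\log^{1/4}(1/\varepsilon),1+\varepsilon)$-approximation is NP-hard.

So a constant ratio is attainable for every fixed $\beta>1$, and is NP-hard to attain for $\beta=1$. To our knowledge, no constant ratio was known for any fixed $\beta<2$.

For metric $k$-median, a constant ratio with $(1+\varepsilon)k$ medians goes back to Lin and Vitter [15]. ASPDM differs in that one route may chain many shortcuts, so each shortcut changes the metric seen by the others. Other work on edge addition concerns the diameter [7, 10], or the maximum and average dilation when new edges have their metric lengths [5, 11, 13]. Those results do not cover our objective.

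Our algorithm holds a solution with too many shortcuts and repeatedly halves the excess. If each halving multiplied the cost, the final ratio would be at least polynomial in $1/\varepsilon$. We avoid this by viewing a set of shortcuts as a linear subspace. The current solution is used only to find a large subspace that the optimum nearly contains. From that subspace we build a new solution whose cost bound does not depend on the old cost. The rebuilding alternates between trees of low stretch and trees of low congestion, in analogy with subspace iteration in numerical linear algebra.

## 2 Problem Formulation

Let $G=(V,E)$ be a connected undirected graph with non-negative edge lengths and shortest path distance $d$. Let $\mathcal D$ be a collection of vertex pairs, called *demands*, with weights $w_g>0$. For a set $F$ of shortcuts, $d_F$ denotes distance in $G+F$, and
$$\operatorname{cost}(F)=\sum_{st\in\mathcal D}w_{st}\,d_F(s,t).$$
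This is the weighted average distance up to a fixed normalization.

**Problem 1 (ASPDM).** *Given $G$, the weighted demands, $\delta\ge0$ and an integer $k$, choose at most $k$ vertex pairs to join by shortcuts of length $\delta$ so as to minimize the cost.*

We write OPT for the optimum. For a vertex set $S$, $\operatorname{star}(S)$ is a star spanning $S$.

**Lemma 1.** *A $\rho$-approximation with $k+j$ shortcuts for the case $\delta=0$ gives a $(4\rho+2)$-approximation with $k+j$ shortcuts for every $\delta$.*

*Proof.* Demands with $d(s,t)\le\delta$ are unaffected by shortcuts, so we set them aside. Every other demand has distance at least $\delta$ in every solution. Solve the zero-length problem in the metric $d'(u,v)=d(u,v)+\delta$ for $u\neq v$. A route with $h$ shortcuts has at most $h+1$ segments in $G$, so the new optimum is at most $2\,$OPT.

Replace each component of the solution by a star. A route with $h$ steps of $d'$ then uses at most $2(h+1)$ shortcuts. Its true length is therefore at most twice its $d'$-length plus $2\delta$. □

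From now on $\delta=0$. We identify vertices at distance zero, so $d$ is a metric. We describe random choices by continuous distributions; polynomially many bits of precision suffice.

## 3 Preliminaries and Initial Observations

In this section we relax sets of shortcuts to subspaces. We then show how to round a subspace if a constant factor may be lost in the budget.

### 3.1 Shortcuts as Subspaces

Let $X=\{z\in\mathbb R^V:\sum_v z_v=0\}$. For a pair $e=uv$, arbitrarily oriented, let $b_e=\mathbf 1_u-\mathbf 1_v$. Let $\langle F\rangle$ be the span of $\{b_f:f\in F\}$. It has dimension $|F|$ when $F$ is a forest. Positive lengths $\ell_e$ on all pairs define the transportation norm
$$\|z\|_\ell=\min\Big\{\sum_e\ell_e|x_e|:\ z=\sum_e x_eb_e\Big\}.$$
We omit the subscript when $\ell=d$. By flow decomposition, $d_F(s,t)=\operatorname{dist}(b_{st},\langle F\rangle)$. We therefore define, for any subspace $W\subseteq X$,
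$$\operatorname{cost}(W)=\sum_{g\in\mathcal D}w_g\operatorname{dist}(b_g,W).$$

A map $\psi$ from $V$ to a normed space extends linearly to $X$ by $\psi z=\sum_v z_v\psi(v)$. If $\|\psi(u)-\psi(v)\|\le\eta\ell_{uv}$ for all pairs, then $\|\psi z\|\le\eta\|z\|_\ell$.

We will twice use the following observation. Suppose centers $s$ have radii $R_s$ with $d_F(s,s')\ge R_s+R_{s'}$ for distinct centers. Let $\varphi_s(v)=\max\{0,R_s-d_F(s,v)\}$. Then
$$\sum_s|\varphi_s(u)-\varphi_s(v)|\le d_F(u,v).\tag{1}$$
Indeed, each $\varphi_s$ is 1-Lipschitz, and at most one is positive at any vertex. If $\varphi_s(u)$ and $\varphi_{s'}(v)$ are positive with $s\ne s'$, their sum is at most $d_F(s,s')-d_F(s,u)-d_F(s',v)\le d_F(u,v)$.

### 3.2 Rounding a Subspace to a Star

The next lemma extends the star construction of [18] to subspaces. Its sampling rule is in the spirit of online facility location [17] and of sampling for rent-or-buy [12].

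**Lemma 2.** *Let a set of pairs $F$, an integer $q\ge0$ and $C>0$ be given. Suppose an unknown subspace $L$ of dimension at most $q$ satisfies $\operatorname{cost}(\langle F\rangle+L)\le C$. In polynomial time, with probability at least $0.99$, we can find $S\subseteq V$ with $|S|\le24q$ and*
$$\sum_{st\in\mathcal D}w_{st}\min\{d_F(s,t),\ d_F(s,S)+d_F(t,S)\}\le24C.\tag{2}$$
*In particular, $\operatorname{cost}(F\cup\operatorname{star}(S))\le24C$.*

*Proof.* If $q=0$, take $S=\emptyset$. Otherwise let $\lambda=C/q$, and give each demand an independent key $a_g$, uniform in $[0,\lambda/w_g]$. Start with $S=\emptyset$ and scan the demands by increasing key. We *select* $g$ if its ends can be named $s_g,t_g$ so that $d_F(s_g,S\cup\{t_g\})>a_g$. In that case both ends are added to $S$. Let $N$ be the number of selected demands.

We first bound the cost. Fix $g=st$ and all other keys. Let $S(a)$ be the set built from the other demands of key less than $a$, and let
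$$\beta(a)=\max\{d_F(s,S(a)\cup\{t\}),\ d_F(t,S(a)\cup\{s\})\}.$$
Since $\beta$ is non-increasing, there is a threshold $a^*\geq 0$ with $\beta(a)>a$ below it and $\beta(a)\le a$ above it. So $g$ is selected with probability $\min\{1,w_ga^*/\lambda\}$. Its term in (2) is zero if it is selected, and at most $2w_ga^*$ otherwise. Hence the left side of (2) has expectation at most $2\lambda\,\mathbb E N$.

Next we bound $N$. Call $g$ *good* if $\operatorname{dist}(b_g,\langle F\rangle+L)<a_g/2$. The expected number of demands that are not good is at most $2C/\lambda=2q$.

The selected centers $s_g$ with radii $a_g/2$ satisfy the hypothesis of (1). Each $t_g$ lies in at most one of the open balls, and that ball belongs to an earlier demand. Joining $g$ to this earlier demand gives a forest. So there is a set $I$, containing at least half of the good selected demands, in which no two are joined.

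Let $\Phi=(\varphi_{s_g})_{g\in I}$. By (1) it extends to a linear map of norm at most one from $X$ to $\mathbb R^I$ with the 1-norm. It vanishes on $\langle F\rangle$. For $g\in I$, the vector $\Phi b_g$ is $a_g/2$ times the $g$-th unit vector, and $\Phi L$ contains a vector at distance less than $a_g/2$ from it. These vectors of $\Phi L$ form a strictly diagonally dominant matrix, so $|I|\le q$.

Thus $\mathbb EN\le4q$. By Markov's inequality, both required bounds hold with probability at least $1/3$. They can be checked, so we repeat a constant number of times. □

## 4 Complexity

We now show that the ratio must grow as $\varepsilon$ shrinks. We use the following consequence of the PCP theorem and parallel repetition [4, 8, 21].

**Fact 1.** *There is a constant $\kappa$ for which the following is NP-hard. We are given a bipartite graph of maximum degree at most $\kappa$, with a non-empty set of allowed pairs from $\{1,\dots,\kappa\}^2$ on each edge. We must decide whether some labeling of the vertices satisfies all edges, or every labeling satisfies at most half of them.*

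Our reduction adapts the multi-prover construction of Chuzhoy and Naor [6] and the terminals used by Karloff, Khot, Mehta and Rabani [14] for 0-extension. The additional point is that the soundness argument is local, so it survives $\varepsilon k$ arbitrary extra shortcuts.

**Theorem 1.** *There are constants $c,\varepsilon_0>0$ such that, for every fixed $0<\varepsilon<\varepsilon_0$, a $(c\log^{1/4}(1/\varepsilon),1+\varepsilon)$-approximation for ASPDM is NP-hard, already for $\delta=0$.*

*Proof.* Fix an integer $m\ge21$ and let $p=m^2$.

A *full query* $x$ chooses an edge of the bipartite graph for each pair $1\le i<j\le p$. We store its left end as the entry $x[i,j]$ and its right end as $x[j,i]$. Let $N$ be the number of full queries. Erasing column $i$, that is, all entries $x[j,i]$, gives a query $x^i$ of *type $i$*. The *query graph* joins each $x$ to $x^1,\dots,x^p$. Its degrees are at most $p\kappa^p$.

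An *answer* to a query labels its entries so as to satisfy every chosen edge with both entries present. The graph $G$ has the following vertices and edges.

- There is a vertex $(y,a)$ for each query $y$ and each answer $a$ to it. For full $x$, an edge of length 1 joins $(x,a)$ to $(x^i,a^i)$, where $a^i$ is the restriction of $a$.
- There is a *terminal* $\tau_x$ for each full query $x$. It is joined to every $(x,a)$ by an edge of length $m$.
- There is a *free vertex* $u_y$ for each query $y$.
- *Long* edges of length $pmN$ make the graph connected.

Each full query $x$ owns the demands $u_xu_{x^i}$ of weight 1, for $1\le i\le p$, and the demand $u_x\tau_x$ of weight $m$. The budget $k\le(p+1)N$ is the number of queries. For fixed $m$ the construction has polynomial size.

If a labeling satisfies all edges, join each $u_y$ to the answer this labeling gives for $y$. The cost is at most $(p+m^2)N=2pN$.

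Now suppose every labeling satisfies at most half of the edges. Assume that $|F|\le(1+\varepsilon)k$ and $\operatorname{cost}(F)\le pmN/1000$. We derive a contradiction when $\varepsilon\le2^{-Kp^2}$, for a suitable absolute constant $K$.

No demand uses a long edge. Every free vertex is connected to a terminal by demands, so the component of $u_y$ in $(V,F)$ contains a non-free vertex. Fix one and call it $\pi(y)$. Call a non-free vertex a *portal* if its component contains another non-free vertex. Attaching the free vertices uses $k$ shortcuts, so there are at most $2\varepsilon k$ portals.

We associate with $\tau_x$ the query $x$ and an arbitrary fixed answer to it. Every non-free vertex now has a query and an answer. The ends of an edge that is not long have equal or adjacent queries.

Call a full query $x$ *good* if its demands cost at most $pm/50$ and no portal has its query within distance $p$ of $x$ in the query graph. The first condition fails for at most $N/20$ full queries. The second fails for at most $2\varepsilon k\cdot2^{O(p^2)}\le N/20$.

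Fix a good $x$. A shortest route $P_0$ from $\tau_x$ to $\pi(x)$ has length at most $p/50$. Call an index $i$ *near* if a shortest route $P_i$ from $\pi(x)$ to $\pi(x^i)$ has length less than $m$. All but at most $p/50$ indices are near. The route $P_0$ and the near routes cannot reach a portal, so we may take them to be paths in $G$. The near paths use only unit edges.

Call a pair $i<j$ *clean* if:

- both indices are near;
- $P_0$ visits no query of type $i$ or $j$;
- $P_i$ visits no query of type $j$, and $P_j$ visits no query of type $i$.

The first two conditions exclude at most $p/25$ indices, and hence at most $0.08\binom p2$ pairs. The third excludes at most $pm\le0.1\binom p2$ further pairs.

Consider a clean pair. Columns $i$ and $j$ of the query do not change along $P_0$. So the answer of $\pi(x)$ labels $x[i,j]$ and $x[j,i]$, and satisfies the edge between them. Column $j$ of the answer does not change along $P_i$, and column $i$ does not change along $P_j$. Hence this edge is satisfied by label $[i,j]$ of $\pi(x^i)$ together with label $[j,i]$ of $\pi(x^j)$.

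By averaging, for some pair $i<j$ this happens for at least a $0.9\cdot0.82>1/2$ fraction of all $x$. Fix the edges chosen for all other pairs so that the fraction remains above $1/2$. Now $x^i$ depends only on $x[i,j]$, and $x^j$ depends only on $x[j,i]$. The two labels above, chosen arbitrarily where missing, thus define a labeling that satisfies more than half of the edges. This is a contradiction.

The gap is $m/2000$, and we may take $m=\Theta(\log^{1/4}(1/\varepsilon))$. □

**Corollary 1.** *With at most $k$ shortcuts, ASPDM is NP-hard to approximate within any constant.*

## 5 Spanning Trees with Free Links

Tree embeddings normally lose a factor that grows with the number of vertices. We show that $r$ free edges reduce the loss to a function of $n/(r+1)$.

An *$r$-linked tree* of a multigraph $\Gamma$ is a pair $(B,A)$. Here $B$ is a set of edges of $\Gamma$, and $A$ is a set of at most $r$ vertex pairs, called *links*. We require that $B\cup A$ is a forest with the same components as $\Gamma$, and that the links in each component form a star. For an edge $e$, let $B(e)$ be the set of edges of $B$ on the path in $B\cup A$ between the ends of $e$.

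**Fact 2 (Abraham and Neiman [1]).** *Given a connected graph with $N$ vertices, $M$ edges and positive lengths $\ell$, one can find in polynomial time a spanning tree $T$ with $\sum_e d_T(e)/\ell_e=O(M\log N\log\log N)$. Its radius is within a constant factor of the radius of the graph.*

As in [2], this gives
$$\sum_ew_ed_T(e)=O(\log N\log\log N)\sum_ew_e\ell_e$$
for multigraphs with arbitrary weights $w\geq 0$, still with the radius bound. To see this, discard loops and edges longer than the diameter; the radius bound takes care of the latter. Merge parallel edges into the shortest one, adding their weights. Then replace each of the $M$ remaining edges by $1+\lfloor Mw_e\ell_e/\sum_f w_f\ell_f\rfloor$ parallel copies, each subdivided at its midpoint.

**Lemma 3.** *Let $\Gamma$ have at most $n$ vertices, positive lengths $\ell$ and non-negative weights $w$. Let $r\ge 0$ be an integer and $\nu=\max\{16,n/(r+1)\}$. In expected polynomial time we can find an $r$-linked tree with*
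$$\sum_ew_e\,\ell(B(e))=O(\log\nu\log\log\nu)\sum_ew_e\ell_e.$$

*Proof.* Components with at most $\nu$ vertices are handled by Fact 2, without links. Consider a larger component.

*Roots.* Let $\rho_v$ be the least radius at which the closed ball around $v$ has more than $\nu$ vertices. Scan these balls by increasing radius, and keep a ball if it is disjoint from those already kept. Let $R$ be the set of their centers, and link $R$ by a star. Over all components there are fewer than $n/\nu\le r+1$ links. The distance $h(v)$ from $v$ to $R$ is at most $2\rho_v$. Therefore
$$\text{at most $\nu$ vertices lie at distance less than $h(v)/2$ from $v$.}\tag{3}$$

*Layers.* Choose $\theta$ uniformly in $[0,1)$. For each $\tau=1.1^{i+\theta}$ with $i\in\mathbb Z$, the vertices with $\tau\le h(v)<1.1\tau$ form a *layer*. Fix a shortest path forest towards $R$. A vertex of a layer is a *source* if its parent is outside that layer. Every vertex of the layer reaches a source by a path of length less than $\tau/10$ inside the layer.

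*Clusters.* We partition each layer by random shifts, following [19] and the truncated version in [9]. Let $\beta=10\ln(\nu+1)/\tau$. Each source $x$ independently draws $\sigma_x\in[0,\tau/10]$ with density proportional to $e^{-\beta\sigma}$. This density equals
$$\beta\big(\Pr[\sigma_x>\sigma]+1/\nu\big).\tag{4}$$
A vertex $v$ joins the source $x$ that maximizes $\sigma_x$ minus the distance from $v$ to $x$ inside the layer. The winner is within distance $\tau/5$ of $v$. It also wins every vertex on a shortest path to $v$ inside the layer. So each cluster induces a connected graph of radius at most $\tau/5$, and by (3) it has at most $\nu$ vertices.

For each non-empty cluster, put into $B$ the weighted tree from Fact 2 and the parent edge of its source. Then $B$ is a forest with one vertex of $R$ in each tree. The path from $v$ to its root spends $O(\tau)$ in each layer it visits, including the parent edge. Its total length is thus $O(h(v))$.

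Edges inside clusters obey the required bound by Fact 2. Let $e=uv$ be any edge. If $e$ is not inside a cluster, then $\ell(B(e))=O(h(u)+\ell_e)$. It remains to show that this event has probability $O(\ell_e\log\nu/h(u))$ when $\ell_e<h(u)/2$.

The ends fall in different layers with probability $O(\ell_e/h(u))$. If they share a layer, they are separated only if the winner at $u$ wins by a margin of at most $2\ell_e$. By (3), at most $\nu$ sources can win $u$. Fix such a source $x$ and all other shifts. Then $x$ wins with such a margin exactly when $\sigma_x$ lies in an interval of length $2\ell_e$ that starts at its winning threshold. By (4), this has probability at most $2\ell_e\beta(\Pr[x\text{ wins}]+1/\nu)$. Averaging and summing over $x$ gives $4\ell_e\beta$, as needed.

The bound therefore holds in expectation. We repeat until it holds within a factor of two. □

We pass to distributions by the duality of [2], Räcke [20], and Andersen and Feige [3].

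**Lemma 4.** *In the setting of Lemma 3 there is $\gamma=O(\log\nu\log\log\nu)$, with $\gamma\geq1$, such that in expected polynomial time we can sample an $r$-linked tree with either one of the following guarantees.*

*(a) Given positive lengths, $\mathbb E\,\ell(B(e))\le\gamma\ell_e$ for every edge $e$.*

*(b) Given positive weights, the load $c_f=\sum_{g:f\in B(g)}w_g$ satisfies $\mathbb E\,c_f\le\gamma w_f$ for every edge $f$.*

*Proof.* Let $M_e=\ell(B(e))/\ell_e$ in case (a), and $M_e=c_e/w_e$ in case (b). Let $\gamma_0$ be the factor in Lemma 3. For any positive probability vector $p$, that lemma gives a tree with $\sum_ep_eM_e\le\gamma_0$. In case (a) we use weights $p_e/\ell_e$, and in case (b) lengths $p_e/w_e$.

Let $m$ be the number of edges, and start with all $Z_e=0$. Repeatedly find a tree for $p_e\propto\exp(Z_e)$, give it the coefficient $x=1/\max_eM_e$, and add $xM_e$ to each $Z_e$. (If all $M_e$ vanish, use that tree alone.) Each step raises $\ln\sum_e\exp(Z_e)$ by at most $2\gamma_0x$. After $O(m\log 2m)$ steps we have $\max_eZ_e>2\ln m$, and then $\max_eZ_e\le4\gamma_0\sum x$. Sample the trees in proportion to their coefficients. □

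## 6 Exchanging and Certifying Shortcuts

This section gives the subroutines of our algorithm. Throughout, $n=|V|$, the integer $r\ge0$ is fixed, and $\gamma$ is as in Lemma 4.

### 6.1 The Exchange Step

Given a forest $H$ and positive lengths $\ell$ on all pairs, the procedure $\mathrm{Exchange}(H,\ell)$ samples two trees. Links between contracted vertices are represented by arbitrary pairs of original vertices.

1. Contract $H$ in the complete graph on $V$, and sample $(B,A)$ by Lemma 4(a). Then $H\cup A\cup B$ is a spanning tree of $V$. Let $Q$ be the projection of $X$ onto $\langle B\rangle$ with kernel $\langle H\cup A\rangle$.
2. Contract $B$ in the demand graph, and sample $(F',A')$ by Lemma 4(b). Let $c$ be its loads, which are positive on $F'$ and zero elsewhere.

The output is the forest $F'\subseteq\mathcal D$. Since $F'\cup B$ is a forest,
$$|F'|\le n-1-|B|\le|H|+r.$$
We have $\|Qb_e\|_\ell\le\ell(B(e))$ for every pair $e$. So for every fixed $z\in X$ and every demand $g$,
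$$\mathbb E\|Qz\|_\ell\le\gamma\operatorname{dist}_\ell(z,\langle H\rangle),\qquad\mathbb E[c_g\mid B,A]\le\gamma w_g.\tag{5}$$

**Lemma 5.** *Let $\Pi$ be any projection of $X$ onto $\langle B\rangle$. Let $W$ be a subspace, and let vectors $z_g$ satisfy $b_g-z_g\in W$ for all demands $g$. Put $L=\Pi W+(I-\Pi)\langle A'\rangle$. Then for every subspace $U$,*
$$\operatorname{cost}(U+L)\le\sum_{g\in\mathcal D}(w_g+c_g)\|\Pi z_g\|+\sum_{f\in F'}c_f\operatorname{dist}(b_f,U).$$

*Proof.* Following the tree path of $g$ gives
$$b_g=v_g+\sum_{f\in F'(g)}\pm b_f,\qquad v_g\in\langle B\rangle+\langle A'\rangle.$$
Here $(I-\Pi)v_g\in L$. Every $f\in F'$ is itself a demand, so modulo $L$ we have
$$v_g\equiv\Pi v_g\equiv\Pi z_g-\sum_{f\in F'(g)}\pm\Pi z_f.$$
Apply the triangle inequality, multiply by $w_g$, and sum over $g$. □

One case will be used twice. Take $\ell=d$, $\Pi=Q$, $W=\{0\}$ and $z_g=b_g$. Then $L=(I-Q)\langle A'\rangle$ is known to the algorithm and has dimension at most $r$. We call it the *correction space*. By (5), there is a random variable $Z\geq0$ with $\mathbb EZ\le2\gamma^2\operatorname{cost}(H)$ such that
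$$\operatorname{cost}(U+L)\le Z+\sum_{f\in F'}c_f\operatorname{dist}(b_f,U)\quad\text{for all }U.\tag{6}$$

### 6.2 Certified Forests

Let $H$ be a forest with keys $a_f>0$. Take the complete graph on $V$ with weights $\ell_e$, and add a second copy of each $f\in H$ with weight $a_f$. We say that $\ell$ *certifies* $H$ if some minimum spanning tree of this multigraph contains all the added copies.

A linear map of small norm can take prescribed values on almost all of a certified forest.

**Lemma 6.** *Suppose $\ell$ certifies $H$, and let $y_f$, for $f\in H$, be vectors in a normed space $Y$. There is a linear map $\psi:X\to Y$ with $\psi b_f=y_f$ for all but at most $r$ edges of $H$, and*
$$\|\psi z\|_Y\le\frac{36}{r+1}\Big(\sum_{f\in H}\frac{\|y_f\|_Y}{a_f}\Big)\|z\|_\ell\quad\text{for all }z\in X.$$

*Proof.* Let $T$ be the certifying tree, rooted anywhere. Give each $f\in H$ the vector $y_f$ and the *mass* $\|y_f\|_Y/a_f$. Give the other tree edges vector and mass zero. Let $\eta$ be $3/(r+1)$ times the total mass, which we may assume is positive.

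Working upwards, mark an edge if it begins a downward path of mass greater than $\eta$ whose other edges are unmarked. The paths that witness different marks are edge-disjoint. So the number $\mu$ of marks satisfies $3\mu<r+1$. Every path without marked edges has mass at most $2\eta$.

Let $T_0$ be the smallest subtree containing the marked edges. It has at most $\mu$ vertices of degree three or more. Cutting $T_0$ at these vertices and at the ends of the marked edges divides it into at most $3\mu\le r$ paths, which we call *segments*. Each marked edge is a segment by itself.

In each segment that meets $H$, take the edge $f\in H$ of largest key. Change its vector so that the signed sum along the segment is zero. The new vector has norm at most $2\eta a_f$. Define $\psi$ by assigning the resulting vectors to the basis $\{b_e:e\in T\}$.

Fix a pair $uv$ with tree path $P$. Since $T$ is a minimum spanning tree, every edge of $H$ on $P$ has key at most $\ell_{uv}$. Whole segments contribute nothing to $\psi b_{uv}$. The rest of $P$ consists of at most two paths outside $T_0$ and at most two partial segments. None of these four paths has a marked edge, so the unchanged vectors on each contribute at most $2\eta\ell_{uv}$. They contain at most two changed vectors, each of norm at most $2\eta\ell_{uv}$. Hence $\|\psi b_{uv}\|_Y\le12\eta\ell_{uv}$. □

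Next we show that we can either certify a large forest or find a solution well under budget.

**Lemma 7.** *Let $F'$ be a forest with keys $a_f>0$, and let $k,q\ge0$ be integers. In polynomial time we can sample lengths $\ell\ge d$ and a forest $H\subseteq F'$, with $|H|\leq k$, such that $\ell$ certifies $H$ and*
$$\mathbb E\,\ell_{uv}=O\Big(\log\Big(2+\frac k{q+1}\Big)\Big)\,d(u,v)\quad\text{for all pairs }uv.$$
*Moreover, if $\Delta=k-|H|$ exceeds $q$, we also obtain a set $S$ with $|S|\le\Delta/2$ such that the ends of every $f\in F'$ are within distance $2a_f$ after adding $H\cup\operatorname{star}(S)$.*

*Proof.* Fix an order of $F'$ by non-decreasing key. Start with $H=\emptyset$ and $\ell=d$. While $\Delta=k-|H|>q$, do the following.

1. Set $S=\emptyset$ and scan $F'$ in order. For each end $s$ of the current edge $f$, with other end $t$, test whether $d_H(s,S\cup\{t\})>a_f$. If so, add $s$ to $S$ with radius $R_s=a_f/2$.
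2. If $|S|\le\Delta/2$, stop.
3. Otherwise choose $s\in S$ and $\rho\in(0,R_s)$ uniformly. Consider the cut defined by $\{v:d_H(s,v)\le\rho\}$. Replace $\ell_e$ by $\max\{\ell_e,2R_s\}$ for every pair $e$ crossing the cut. Add to $H$ the first edge of $F'$ that crosses it.

The distances $d_H$ always refer to the original metric $d$. If we stop in step 2, then for each $f$ either its ends are within $a_f$ of each other, or both are within $a_f$ of $S$. So $S$ is as claimed.

In step 3, no edge of $H$ crosses the cut, while the edge that put $s$ into $S$ does. Thus a new edge is added, and its key is at most $2R_s$. Run Kruskal's algorithm with the final $\ell$ and $H$, breaking ties in favor of $H$ and by the fixed order. Each edge of $H$ is the first edge considered across its own cut. So $\ell$ certifies $H$.

The radii in step 1 satisfy the hypothesis of (1) for $d_H$. Given $s$, a pair $uv$ is cut with probability $|\varphi_s(u)-\varphi_s(v)|/R_s$. The expected increase of $\ell_{uv}$ in one iteration is therefore at most
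$$\frac2{|S|}\sum_{s\in S}|\varphi_s(u)-\varphi_s(v)|\le\frac{4\,d(u,v)}\Delta.$$
Each value $\Delta\in\{q+1,\dots,k\}$ occurs at most once. Summing gives the bound. □

## 7 General ASPDM

We first give an algorithm whose ratio depends on the number of vertices per extra shortcut. We then reduce the number of vertices to $O(k)$.

### 7.1 The Halving Algorithm

We are given an $n$-point instance, integers $k,j_0\ge0$, and a number $C>0$. We assume that some subspace $W$ of dimension at most $k$ has cost at most $C$. Let
$$\Lambda=\log\Big(16+\frac n{j_0+1}\Big).$$
Every value of $r$ below satisfies $r+1\ge(j_0+1)/5000$. So one value $\gamma=O(\Lambda\log\Lambda)$ serves in all uses of Lemma 4. Let $K_1,K_2,K_3$ be sufficiently large absolute constants, chosen in this order, and put $C_1=K_2\gamma^2\Lambda C$.

We maintain a forest $F$ of cost at most $C_1$. Initially $F$ is any spanning tree of $V$, which has cost zero. While $j=|F|-k$ exceeds $j_0$, we set
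$$r=\lfloor j/5000\rfloor,\qquad\lambda=\frac{K_1\gamma^2\Lambda C}{r+1},$$
and perform the following *round*.

1. Run $\mathrm{Exchange}(F,d)$. Obtain the forest $F'$, its loads $c$, and the correction space $L_1$.
2. Apply Lemma 7 to $F'$ with keys $a_f=\lambda/c_f$ and $q=100r$. Obtain $H$, $\ell$ and $\Delta=k-|H|$.
3. **Rebuild, if $\Delta\le100r$.** Run $\mathrm{Exchange}(H,\ell)$ to obtain $F''$. Apply Lemma 2 to $F''$ with $q=102r$ and cost bound $C_1/24$. Add the resulting star to $F''$, and let the new $F$ be a spanning forest of the union.
4. **Finish, if $\Delta>100r$.**
   - Let $S$ be the set from Lemma 7, and let $H_1$ be a spanning forest of $H\cup\operatorname{star}(S)$.
   - In the auxiliary instance with demands $F'$ and weights $c$, run $\mathrm{Exchange}(H_1,d)$. Obtain $F''\subseteq F'$ and the correction space $L_2$.
   - Let $x=\max\{0,|F'|-k+48r\}$. Form $\hat F$ by deleting from $F'$ the $x$ edges of $F'\setminus F''$ with the smallest values of $c_f\operatorname{dist}(b_f,\langle F''\rangle+L_2)$. These values are found by linear programming.
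   - Apply Lemma 2 to $\hat F$ and the original demands, with $q=2r$ and cost bound $K_3\gamma^2C_1$. Return $\hat F$ together with the resulting star.

If the loop ends without finishing, we return $F$.

### 7.2 Analysis

**Lemma 8.** *With probability at least $1/2$, a round either rebuilds a forest with at most $k+j/2$ edges and cost at most $C_1$, or finishes with at most $k$ edges and cost at most $24K_3\gamma^2C_1$.*

*Proof.* We apply Markov's inequality four times, each time with failure probability $1/20$. The only other source of failure is Lemma 2.

*Rebuilding.* For the analysis, imagine that $\mathrm{Exchange}(H,\ell)$ is run whatever the value of $\Delta$. Let $B$, $Q$ and $c''$ be the edge set, projection and loads of this call. Define the norm
$$\|z\|_*=\|z\|_\ell+\|Qz\|_\ell.$$
By Lemma 7 and (5), every fixed $z$ has $\mathbb E\|z\|_*=O(\gamma\Lambda)\|z\|$, even conditioned on the outcome of step 1.

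Before the round, fix vectors $z_g$ with $b_g-z_g\in W$ and $\sum_gw_g\|z_g\|\le C$. The loads $c$ are drawn before the norm $\|\cdot\|_*$, and the loads $c''$ after it. Taking conditional expectations in this order and using (5) gives
$$\mathbb E\sum_gc_g\|z_g\|_*=O(\gamma^2\Lambda C),\qquad\mathbb E\sum_g(w_g+c''_g)\|z_g\|_*=O(\gamma^2\Lambda C).\tag{7}$$
The implied constants do not depend on $K_1$, $K_2$ or the cost of $F$. Assume that both sums are at most twenty times these bounds.

Since $H\subseteq\mathcal D$, we can apply Lemma 6 with $Y=(X,\|\cdot\|_*)$ and $y_f=z_f$. If $K_1$ is large enough, the first bound in (7) gives a map $\psi:X\to X$ with
$$\|\psi z\|_\ell+\|Q\psi z\|_\ell\le\tfrac13\|z\|_\ell.\tag{8}$$
Moreover, $\psi b_f=z_f$ on a set $H_0\subseteq H$ with $|H_0|\ge|H|-r$.

Let $J=I-\psi$. By (8), $J$ is invertible and $\|J^{-1}z\|_\ell\le\frac32\|z\|_\ell$. For $f\in H_0$ we have $Jb_f=b_f-z_f\in W$. Thus $J^{-1}W$ contains $\langle H_0\rangle$, on which $Q$ vanishes. So when $\Delta\le100r$, the map $M=QJ^{-1}$ satisfies
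$$\dim MW\le k-|H_0|\le101r.$$

Next we turn $M$ into a projection. Since $M=Q+Q\psi J^{-1}$, inequality (8) gives $\|Mz-Qz\|_\ell\le\frac12\|z\|_\ell$. The map $Q$ is the identity on $\langle B\rangle$. Hence the restriction of $M$ to $\langle B\rangle$ has an inverse $N$ of norm at most 2. Then $\Pi=NM$ is a projection onto $\langle B\rangle$, with
$$\dim\Pi W\le101r,\qquad\|\Pi z\|\le\|\Pi z\|_\ell\le2\|z\|_*.$$

Apply Lemma 5 with this $\Pi$ and $U=\langle F''\rangle$. It gives a subspace $L$ of dimension at most $102r$ with
$$\operatorname{cost}(\langle F''\rangle+L)\le2\sum_g(w_g+c''_g)\|z_g\|_*\le C_1/24,$$
where the last inequality holds if $K_2$ is large enough. So Lemma 2 applies. The new forest has cost at most $C_1$, and its size is at most
$$|H|+r+24\cdot102r\le k+j/2.$$

*Finishing.* Suppose $\Delta>100r$, and let $m=|F'\setminus H|$. We have $|F'|\le k+j+r$, so $x\le j+49r\le2j$. Also $|H_1|\le k-\Delta/2$, so $|F''|\le k-\Delta/2+r$. If $x>0$, then $m=x+\Delta-48r$, and
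$$|F'\setminus F''|\ge x+\frac\Delta2-49r\ge x+\frac\Delta{100}\ge\frac m{100}.\tag{9}$$
In particular there are $x$ edges to delete. In all cases $|\hat F|\le k-48r$.

By Lemma 7, the cost of $H_1$ in the auxiliary instance is at most $\sum_{f\in F'\setminus H}2c_fa_f=2\lambda m$. Apply (6) to that instance with $U=\langle F''\rangle$. By Markov's inequality we may assume
$$\sum_{f\in F'}c_f\operatorname{dist}(b_f,\langle F''\rangle+L_2)\le80\gamma^2\lambda m.$$
By (9), the deleted edges contribute at most $8000\gamma^2\lambda x$ to this sum. This is $O(\gamma^2C_1)$, because $x\le2j\le10^4(r+1)$.

Now apply (6) to the exchange in step 1, with $U=\langle\hat F\rangle+L_2$. By Markov's inequality we may assume $Z\le40\gamma^2C_1$. Only the deleted edges have positive distance from $U$, and $U$ contains $\langle F''\rangle+L_2$. So for large enough $K_3$,
$$\operatorname{cost}(\langle\hat F\rangle+L_1+L_2)\le K_3\gamma^2C_1.$$
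Since $\dim(L_1+L_2)\le2r$, Lemma 2 applies. It adds at most $48r$ edges and gives the stated cost. □

The outcome of a round can be checked, so we repeat a round that fails. At most $O(\log n)$ successful rounds are needed. This proves the following.

**Theorem 2.** *Let $\delta=0$, and let an $n$-point instance, integers $k,j_0\ge 0$ and $C>0$ be given. Suppose some subspace of dimension at most $k$ has cost at most $C$. In expected polynomial time we can find at most $k+j_0$ shortcuts of cost $O(\Lambda^5\log^4\Lambda)\,C$, where $\Lambda=\log(16+\frac n{j_0+1})$.*

### 7.3 Removing the Dependence on $n$

Lemma 2 lets us move all demands to $O(k)$ vertices. However, the optimum may place its shortcuts elsewhere. We handle this with an extension theorem.

**Fact 3 (Matoušek [16]).** *A Lipschitz map from a subset of a tree metric to a Banach space extends to the whole tree. The Lipschitz constant grows by at most an absolute factor.*

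**Theorem 3.** *There is a randomized polynomial-time algorithm that, given an ASPDM instance and an integer $j\ge0$, adds at most $k+j$ shortcuts. With probability at least $1/2$, their cost is*
$$O\Big(\log^7\Big(2+\frac k{j+1}\Big)\Big)\cdot\mathrm{OPT}.$$

*Proof.* By Lemma 1 we may assume $\delta=0$. The case $k=0$ is trivial. If OPT $=0$, a spanning forest of the demand graph is optimal. Otherwise we try polynomially many powers of two, one of which is a value $C$ with $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$. Put $\Lambda=\log(16+\frac k{j+1})$ and $r=\lfloor j/2\rfloor$. Let $F^*$ be an optimal solution.

Lemma 2 with $F=\emptyset$ and $q=k$ gives a set $S$ of at most $24k$ vertices. If a demand $st$ has $d(s,S)+d(t,S)<d(s,t)$, move its ends to their nearest vertices of $S$. Discard all other demands, and any that become loops. By (2), this changes the cost of every solution by at most $24C$. If no demands remain we are done.

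Let $X_S$ be the space of Section 3.1 for the metric $(S,d)$. We claim that $X_S$ has a subspace of dimension at most $k+r$ whose cost for the new demands is $O(\Lambda\log\Lambda)C$.

Let $V'$ consist of $S$ and the ends of $F^*$, so $|V'|\le26k$. Route each new demand optimally, using $F^*$ and steps between vertices of $V'$. Let $w'_e$ be the total weight that takes step $e$. Then $\sum_ew'_e\,d(e)\le25C$. Apply Lemma 3 to the complete graph on $V'$ with these weights, and obtain $(B,A)$. Let $R$ be the set of ends of $A$, or any single vertex if $A$ is empty. Identifying $R$ to a point turns $B$ into a tree $T$ with
$$\sum_ew'_e\,d_T(e)=O(\Lambda\log\Lambda)C.\tag{10}$$

Form $R'$ by taking a nearest vertex of $S$ to each vertex of $R$. Then $|R'|\le r+1$, and $d(u,R')\le2d(u,R)$ for all $u\in S$. Let $Y=X_S/\langle\operatorname{star}(R')\rangle$, with the quotient norm. Fix $u_0\in S$, and map each $u\in S$ to the class of $\mathbf 1_u-\mathbf 1_{u_0}$ in $Y$. The images of $u$ and $v$ are at distance
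$$\min\{d(u,v),\ d(u,R')+d(v,R')\}\le2d_T(u,v).$$

By Fact 3, this map extends to a map $\phi:V'\to Y$ that is $O(1)$-Lipschitz for $d_T$. The linear extension of $\phi$ agrees with the quotient map on $X_S$. Let $W\subseteq X_S$ be the preimage of $\phi\langle F^*\rangle$ under the quotient map. Then $\dim W\le k+r$. For a new demand $g$, the distance from $b_g$ to $W$ is at most the sum of $\|\phi b_e\|_Y$ over the steps $e$ of its route. The claim now follows from (10).

Apply Theorem 2 on $S$, with budget $k+r$ and $j_0=j-r\ge j/2$. We obtain at most $k+j$ shortcuts. Their cost for the original demands is
$$O(\Lambda^6\log^5\Lambda)\,C=O(\Lambda^7)\,\mathrm{OPT}.$$
We cut off the run for each guess of $C$ at a polynomial time bound, and return the best solution found within the budget. □

Taking $j=\lfloor\varepsilon k\rfloor$ gives $k/(j+1)<1/\varepsilon$, and hence our main result.

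**Corollary 2.** *For every $0<\varepsilon\le1$, ASPDM has a randomized polynomial-time $(O(\log^7(2/\varepsilon)),1+\varepsilon)$-approximation.*

## 8 Future Work

Unless NP has randomized polynomial-time algorithms, the best ratio with $(1+\varepsilon)k$ shortcuts lies between $\Omega(\log^{1/4}(1/\varepsilon))$ and $O(\log^7(1/\varepsilon))$ as $\varepsilon\to0$. The right exponent remains open. Our constants are large, and we have not tested the algorithm on network-on-chip traffic.

The analysis uses the facts that shortcuts are undirected, share one length, and may join any pair of vertices. For $\delta=0$, the $2k$-edge algorithm of [18] also handles directed shortcuts. We do not know whether $(1+\varepsilon)k$ directed shortcuts suffice for a constant ratio.

## References

1. I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM J. Comput.*, 48(2):227–248, 2019.
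2. N. Alon, R. M. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 24(1), 1995.
3. R. Andersen and U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.
4. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.
5. K. Buchin, M. Buchin, J. Gudmundsson, and S. Wong. Bicriteria approximation for minimum dilation graph augmentation. arXiv:2407.04614, 2024.
6. J. Chuzhoy and J. Naor. The hardness of metric labeling. *SIAM J. Comput.*, 36(5), 2007.
7. E. D. Demaine and M. Zadimoghaddam. Minimizing the diameter of a network using shortcut edges. In *SWAT*, 2010.
8. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.
9. A. Filtser. On strong diameter padded decompositions. In *APPROX*, 2019.
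10. F. Frati, S. Gaspers, J. Gudmundsson, and L. Mathieson. Augmenting graphs to minimize the diameter. arXiv:1309.5172, 2013.
11. J. Gudmundsson and S. Wong. Improving the dilation of a metric graph by adding edges. arXiv:2007.12350, 2020.
12. A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost-sharing: a simple approximation algorithm for the multicommodity rent-or-buy problem. In *FOCS*, 2003.
13. S. Har-Peled and E. W. Robson. Improving the average dilation of a metric graph by adding edges. arXiv:2506.04246, 2025.
14. H. Karloff, S. Khot, A. Mehta, and Y. Rabani. On earthmover distance, metric labeling, and 0-extension. *SIAM J. Comput.*, 39(2), 2009.
15. J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Inform. Process. Lett.*, 44(5), 1992.
16. J. Matoušek. Extension of Lipschitz mappings on metric trees. *Comment. Math. Univ. Carolinae*, 31(1):99–104, 1990.
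17. A. Meyerson. Online facility location. In *FOCS*, 2001.
18. A. Meyerson and B. Tagiku. Minimizing average shortest path distances via shortcut edge addition. In *APPROX*, 2009.
19. G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.
20. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.
21. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.
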